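\documentclass[10pt, conference, letterpaper]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\usepackage[noend]{algorithmic}
\usepackage[ruled]{algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\Xb}{\overline{X}}
\newcommand{\xib}{\overline{\xi}}
\newcommand{\T}{\mathcal{T}}

\begin{document}

\title{A Short Proof of the Regret Bound for Networked Stochastic Multi-Armed Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we revisit the stochastic bandit problem in which pulling an arm also reveals the rewards of its neighbors in a graph. The main theorem of Tang and Zhou (2015) bounds the regret of their policy DFL-SSO, with $K$ arms and $n$ time slots, by $15.94\sqrt{nK}$ plus a clique-cover term. We give a short, self-contained proof of the stronger bound $7.35\sqrt{nK}$ for the same policy. Their proof, like the later streamlined analyses of the underlying MOSS index, controls the optimal arm by peeling its sample size along a geometric grid. We show that a different choice of integration variable removes this step, leaving one application of Hoeffding's maximal inequality. The proof also needs no graph partition, no threshold on the gaps and no tuned parameter. The same argument improves their bound for combinatorial play with side rewards from order $n^{5/6}$ to order $n^{2/3}$.
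\end{abstract}

\section{Introduction}
\label{sec-intro}

In a multi-armed bandit (MAB) problem, a decision maker repeatedly pulls one of $K$ arms with unknown reward distributions, and tries to earn almost as much as the best arm would. In a networked bandit the arms are the vertices of a graph, and a pull also brings feedback from the adjacent arms. A promotion sent to one user of a social network, for instance, may draw reactions from that user's friends.

Tang and Zhou~\cite{tz} proposed the policy DFL-SSO for this setting. It feeds all observations into an anytime form of the MOSS index of Audibert and Bubeck~\cite{ab}. Their main result \cite[Theorem~1]{tz} states that its expected regret satisfies
\begin{equation}
\label{eqn-tz}
\mathcal{R}_n\le 15.94\sqrt{nK}+0.74\,\mathcal{C}\sqrt{n/K},
\end{equation}
where $\mathcal{C}$ is the size of a clique cover of the arms whose gaps exceed a threshold.

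The difficulty in such a bound is that the index of the optimal arm can fall below its mean. The number of observations of that arm is random, and a union bound over its values loses too much. The usual remedy is \emph{peeling}: separate small sample sizes from large ones, cut the small ones into geometric blocks, apply a maximal inequality in each block, and sum the resulting series. Peeling is used in~\cite{tz}. It is also used in the simplest analyses of MOSS that we know, those of Garivier, Hadiji, M\'enard and Stoltz~\cite{ghms} and of Lattimore and Szepesv\'ari~\cite{ls}.

We make the following contributions.
\begin{itemize}
\item We bound the expected underestimation of an arm in a few lines, without peeling and without separating small and large samples (Lemma~\ref{lemma-key}). This argument is the new ingredient. The other steps are standard and are credited in Section~\ref{sec-review}.
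\item For single-play with side observation, we deduce $\mathcal{R}_n\le 7.35\sqrt{nK}$ for all $n$, all $K$ and all graphs. This implies~(\ref{eqn-tz}).
\item For combinatorial-play with side rewards, which has a separate long proof in~\cite{tz}, the same steps give a stronger bound for the same policy.
\end{itemize}

Section~\ref{sec-model} sets up the model, and Section~\ref{sec-sso} proves the main theorem. Sections~\ref{sec-cso} and~\ref{sec-csr} draw the consequences for combinatorial play. Section~\ref{sec-review} compares the proof with earlier ones, and Section~\ref{sec-con} concludes. The Appendix proves the two classical facts that we use.

\section{Models and Problem Formulation}
\label{sec-model}

Arm $i\in\{1,\dots,K\}$ has reward $X_{i,t}\in[0,1]$ in time slot $t$, with distribution $\mathcal{P}_i$ and mean $\mu_i$. The vectors $(X_{1,t},\dots,X_{K,t})$ are i.i.d.\ over $t$. Independence between arms is also assumed in~\cite{tz}, but we do not need it. Arm $1$ has the largest mean, and $\Delta_i=\mu_1-\mu_i$.

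A relation graph $G$ on the arms is given, and $N_i$ consists of $i$ and its neighbors. In slot $t$ the decision maker chooses an arm $I_t$ on the basis of the past, earns $X_{I_t,t}$, and observes $X_{j,t}$ for all $j\in N_{I_t}$. The expected regret is
\[
\mathcal{R}_n=\E\sum_{t=1}^n(\mu_1-X_{I_t,t})=\E\sum_{t=1}^n\Delta_{I_t}.
\]

Let $O_{i,t}$ be the number of observations of arm $i$ before slot $t$, and let $\Xb_{i,t}$ be their average. Whether an arm is observed is decided before its reward is drawn. Hence its successive observations $\xi_{i,1},\xi_{i,2},\dots$ are i.i.d.\ with distribution $\mathcal{P}_i$ (see the Appendix). We write $\xib_{i,l}$ for the average of the first $l$ of them, so that $\Xb_{i,t}=\xib_{i,O_{i,t}}$.

Logarithms are natural, $x_+=\max(x,0)$, and $\log_+x=(\log x)_+$. For $m,l>0$ we define the exploration bonus
\[
b_m(l)=\sqrt{\frac{\log_+(m/l)}{l}} .
\]
It is nondecreasing in $m$ and nonincreasing in $l$.

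We use one concentration inequality.

\begin{lemma}[Hoeffding's maximal inequality]
\label{lemma-max}
Let $\xi_1,\xi_2,\dots$ be i.i.d.\ in $[0,1]$ with mean $\mu$, and let $\xib_l$ be the average of the first $l\ge1$ terms. For every $v>0$ and every real $s$,
\[
\Pb\bigl(\exists\, l\ge s:\ \mu-\xib_l\ge v\bigr)\le e^{-2sv^2}.
\]
The same holds with $\xib_l-\mu$ in place of $\mu-\xib_l$.
\end{lemma}

We also use the identity
\begin{equation}
\label{eqn-int}
\int_0^\infty\min\Bigl(a,\frac{c}{v^2}\Bigr)\,dv=2\sqrt{ac}\qquad(a,c>0),
\end{equation}
which follows by splitting the integral at $v=\sqrt{c/a}$.

\section{Single-play with side observation}
\label{sec-sso}

Algorithm~\ref{alg-sso} is the policy of~\cite{tz}. The formula printed there is undefined when the logarithm is negative or the arm is unobserved, and we use the standard conventions. The logarithm is truncated at zero, as in the proof in~\cite{tz}, and an unobserved arm has index $+\infty$. Ties are broken arbitrarily. The loop in~\cite{tz} also has a slot $t=0$ that is not counted in the regret; our proof is the same with or without it.

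\begin{algorithm}[ht]
\caption{DFL-SSO \cite{tz}}
\label{alg-sso}
\begin{algorithmic}[1]
\FOR{$t=1,\dots,n$}
\STATE Pull an arm $I_t$ with the largest index
\[
W_{i,t}=\Xb_{i,t}+b_{t/K}(O_{i,t}).
\]
\STATE For each $j\in N_{I_t}$, increase the counter of $j$ by one and include $X_{j,t}$ in its average.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{theo-sso}
For every relation graph and all $n,K\ge1$, Algorithm~\ref{alg-sso} satisfies
\[
\mathcal{R}_n\le \min(n,K)+6.35\sqrt{nK}\le 7.35\sqrt{nK}.
\]
In particular, (\ref{eqn-tz}) holds.
\end{theorem}

The idea is as follows. If an average is too low by $D$ and the bonus is $b$, then the index is too low by $(D-b)_+$. The usual way to take the expectation is to integrate the event $D\ge b+u$ over $u$. This is the crossing of a curved boundary, which can happen at any sample size and so leads to peeling. We integrate the event $b\le v\le D$ over $v$ instead. Its two halves do separate jobs. The inequality $b\le v$ forces the sample to be large, and $v\le D$ is then the crossing of a constant level by a large sample, which Lemma~\ref{lemma-max} bounds directly.

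\begin{lemma}
\label{lemma-key}
In the setting of Lemma~\ref{lemma-max}, for every $m>0$,
\[
\E\,\sup_{l\ge1}\bigl(\mu-\xib_l-b_m(l)\bigr)_+\le\frac{2}{\sqrt{em}} .
\]
\end{lemma}

\begin{IEEEproof}
For $v>0$ define the event
\[
A_v=\bigl\{\exists\, l\ge1:\ b_m(l)\le v\le\mu-\xib_l\bigr\}.
\]
The $l$-th term of the supremum is the length of the possibly empty interval $[b_m(l),\,\mu-\xib_l]$. So the supremum is at most $\int_0^\infty\mathbf{1}_{A_v}\,dv$.

If $b_m(l)\le v$, then $m\le l\,e^{lv^2}$. Since $ey\le e^y$ for all $y$,
\[
emv^2\le e\,lv^2\,e^{lv^2}\le e^{2lv^2},
\]
that is, $l\ge s:=\log(emv^2)/(2v^2)$. Lemma~\ref{lemma-max} therefore gives
\[
\Pb(A_v)\le\min\Bigl(1,\frac{1}{emv^2}\Bigr).
\]
Integrating over $v$ by~(\ref{eqn-int}) proves the claim.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{theo-sso}]

\textbf{1. Rewrite the regret in terms of indices.}
A pull increases the counter of the pulled arm, so
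\begin{equation}
\label{eqn-distinct}
\text{the pairs }(I_t,O_{I_t,t}),\ 1\le t\le n,\text{ are distinct.}
\end{equation}
In particular, at most $\min(n,K)$ slots have $O_{I_t,t}=0$, and each of them has $\Delta_{I_t}\le1$. Let $\T$ be the set of the other slots. For $t\in\T$ we have $W_{1,t}\le W_{I_t,t}<\infty$, and hence
\begin{align}
\Delta_{I_t}&\le(\mu_1-W_{1,t})+(W_{I_t,t}-\mu_{I_t})\nonumber\\
&\le(\mu_1-W_{1,t})_+ +(\Xb_{I_t,t}-\mu_{I_t})_+\nonumber\\
&\qquad+b_{n/K}(O_{I_t,t}).\label{eqn-split}
\end{align}
We sum each of the three terms over $\T$.

\textbf{2. Bound the underestimation of the optimal arm.}
Lemma~\ref{lemma-key}, applied to the observations of arm $1$ with $m=t/K$, gives
\[
\E\sum_{t\in\T}(\mu_1-W_{1,t})_+\le\sum_{t=1}^n2\sqrt{\frac{K}{et}}\le\frac{4}{\sqrt e}\sqrt{nK}.
\]

\textbf{3. Bound the overestimation of the pulled arms.}
For $v>0$, let $Q(v)$ be the number of $t\in\T$ with $\Xb_{I_t,t}-\mu_{I_t}\ge v$. Clearly $Q(v)\le n$. By (\ref{eqn-distinct}) and Lemma~\ref{lemma-max},
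\begin{align*}
\E\,Q(v)&\le\sum_{i=1}^K\sum_{l\ge1}\Pb(\xib_{i,l}-\mu_i\ge v)\\
&\le K\sum_{l\ge1}e^{-2lv^2}=\frac{K}{e^{2v^2}-1}\le\frac{K}{2v^2}.
\end{align*}
Thus, by~(\ref{eqn-int}),
\[
\E\sum_{t\in\T}(\Xb_{I_t,t}-\mu_{I_t})_+=\int_0^\infty\E\,Q(v)\,dv\le\sqrt{2nK}.
\]

\textbf{4. Sum the bonuses.}
The function $b_m$ is nonincreasing and vanishes beyond $m$. Substituting $x=me^{-z^2}$, we get
\begin{align*}
\sum_{l\ge1}b_m(l)&\le\int_0^m b_m(x)\,dx\\
&=2\sqrt m\int_0^\infty z^2e^{-z^2/2}\,dz=\sqrt{2\pi m}.
\end{align*}
By (\ref{eqn-distinct}) again,
\[
\sum_{t\in\T}b_{n/K}(O_{I_t,t})\le K\sqrt{2\pi n/K}=\sqrt{2\pi nK}.
\]

Adding the four contributions yields
\[
\mathcal{R}_n\le\min(n,K)+\Bigl(\frac{4}{\sqrt e}+\sqrt2+\sqrt{2\pi}\Bigr)\sqrt{nK}.
\]
The constant in parentheses is less than $2.427+1.415+2.507<6.35$, and $\min(n,K)\le\sqrt{nK}$.
\end{IEEEproof}

\emph{Remark.} The method also covers the smaller bonus $b_m/\sqrt2$ used for MOSS in~\cite{ghms}. If $b_m(l)/\sqrt2\le v$, then
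\[
emv^2\le e\,lv^2\,e^{2lv^2}\le e^{3lv^2}.
\]
The corresponding event $A_v$ thus has probability at most $\min(1,(emv^2)^{-2/3})$, which integrates to $4/\sqrt{em}$. So the bound in Step~2 doubles, and the bound in Step~4 is divided by $\sqrt2$. The regret is then at most $K+8.04\sqrt{nK}$.

\section{Combinatorial-play with side observation}
\label{sec-cso}

In combinatorial play the decision maker selects a set of arms $\mathbf{s}_x$ from a feasible family $F$, and observes all arms in $Y_x=\bigcup_{i\in\mathbf{s}_x}N_i$. With side observation, the reward is the sum of the rewards in $\mathbf{s}_x$.

Tang and Zhou obtain their Theorem~2 by treating each strategy as an arm, and joining two strategies when each reveals the reward of the other. This reduction requires the strategy rewards to be scaled to $[0,1]$, and $K$ to be replaced by $|F|$ in the index. With that reading, Theorem~\ref{theo-sso} gives
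\[
\mathcal{R}_n\le7.35\sqrt{n|F|}.
\]
Overlapping strategies have dependent rewards within a slot, which the model of Section~\ref{sec-model} allows.

\section{Combinatorial-play with side rewards}
\label{sec-csr}

With side rewards, strategy $x$ earns $\sum_{i\in Y_x}X_{i,t}$, whose mean is $\sigma_x=\sum_{i\in Y_x}\mu_i$. Let strategy $1$ be optimal, let $I_t$ now denote the selected strategy, and put $N=\max_x|Y_x|\ge1$. The expected regret is $\mathcal{R}_n=\E\sum_{t=1}^n(\sigma_1-\sigma_{I_t})$. The policy DFL-CSR of~\cite{tz} maximizes $\sum_{i\in Y_x}W_{i,t}$, where now
\[
W_{i,t}=\Xb_{i,t}+b_{m_t}(O_{i,t}),\qquad m_t=t^{2/3}/K,
\]
and unobserved arms again have index $+\infty$.

\begin{theorem}
\label{theo-csr}
For all $n\ge1$, DFL-CSR satisfies
\[
\mathcal{R}_n\le NK+5.75\,N\sqrt K\,n^{2/3}.
\]
\end{theorem}

\begin{IEEEproof}
The pairs $(i,O_{i,t})$ with $1\le t\le n$ and $i\in Y_{I_t}$ are distinct, and there are at most $nN$ of them. So $Y_{I_t}$ contains an unobserved arm in at most $K$ slots, each of which costs at most $N$. In every other slot, as in~(\ref{eqn-split}),
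\begin{align*}
\sigma_1-\sigma_{I_t}&\le\sum_{i\in Y_1}(\mu_i-W_{i,t})_+ +\sum_{i\in Y_{I_t}}(\Xb_{i,t}-\mu_i)_+\\
&\qquad+\sum_{i\in Y_{I_t}}b_{m_n}(O_{i,t}).
\end{align*}
Sum over these slots and take expectations. By Lemma~\ref{lemma-key}, the first term contributes at most
\[
2N\sqrt{K/e}\,\sum_{t=1}^n t^{-1/3}\le3N\sqrt{K/e}\;n^{2/3}.
\]
Step~3, with $nN$ pairs in place of $n$, bounds the second by $\sqrt{2nNK}$. Step~4 bounds the third by $K\sqrt{2\pi m_n}=\sqrt{2\pi K}\,n^{1/3}$. Finally, $3/\sqrt e+\sqrt2+\sqrt{2\pi}<5.75$.
\end{IEEEproof}

The bound stated in \cite[Theorem~4]{tz} is
\begin{align*}
NK&+\bigl(\sqrt{eK}+8(1+N)N^3\bigr)n^{2/3}\\
&+\bigl(1+4\sqrt KN^2/e\bigr)N^2K\,n^{5/6}.
\end{align*}
This is at least $NK+(16N^2+K)n^{2/3}$, and $16N^2+K\ge8N\sqrt K$. Hence Theorem~\ref{theo-csr} implies it for all $n$, $N$ and $K$.

\section{Related works}
\label{sec-review}

Side observations were introduced by Mannor and Shamir~\cite{ms} for adversarial rewards, and were studied for stochastic rewards by Caron et al.~\cite{cklb}. Lykouris et al.~\cite{ltw} give graph-dependent bounds, with logarithmic factors, for UCB and Thompson sampling. The policies analyzed here are those of Tang and Zhou~\cite{tz}. Their proof of~(\ref{eqn-tz}) adds a graph partition and a clique cover to the argument of~\cite{ab}, which orders the gaps, cuts them at a threshold and then peels.

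For the problem without side observation, Degenne and Perchet~\cite{dp} analyze an anytime version of MOSS. Ideas of Bubeck and Liu~\cite{bl} led to the simpler analyses of M\'enard and Garivier~\cite{mg} and of Garivier et al.~\cite[Appendix~A]{ghms}. The latter is the closest work to ours. It gives $K-1+17\sqrt{nK}$ for MOSS and $K-1+30\sqrt{nK}$ for an anytime variant. We take from this line of work the split through the index in Step~1, the counting of pairs in Step~3, and the separate summation of the bonuses in Step~4.

Bounds of the same order as Lemma~\ref{lemma-key} are also known. They are obtained by peeling in \cite{ab,mg,ghms} and in \cite[Chapter~9]{ls}. The comparison with \cite[Section~4]{mg} shows what is saved. There the underestimation probability is split at a critical sample size, much like our $s$, into two terms. The term $A_1$, for small samples, needs a geometric grid, a tuned ratio and auxiliary numerical inequalities. The term $A_2$, for large samples, takes one line. With our choice of integration variable the analogue of $A_1$ is empty, and only the analogue of $A_2$ remains. We have not found this argument in earlier work.

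In other directions, Lattimore~\cite{lat} refines the confidence level for Gaussian rewards, and Zamir et al.~\cite{zbzc} prove a variance-aware, time-uniform MOSS concentration inequality for reinforcement learning. Our proofs do not invoke any result discussed in this section.

\section{Conclusion}
\label{sec-con}

We have proved the main regret bound of Tang and Zhou, with less than half its leading constant and without its clique-cover term, from Hoeffding's maximal inequality and two elementary integrals. The only property of the graph that we use is that a pulled arm is itself observed. Accordingly our bound, like~(\ref{eqn-tz}), has order $\sqrt{nK}$ on every graph, and does not quantify how much a dense graph helps.

\section{Appendix}

\subsection{Proof of Lemma~\ref{lemma-max}}

Hoeffding's lemma~\cite{hoeffding} states that $\E\,e^{\lambda(\xi-\mu)}\le e^{\lambda^2/8}$ for every real $\lambda$ and every random variable $\xi\in[0,1]$ with mean $\mu$. Taking $\lambda=-4v$ shows that
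\[
M_l=\exp\bigl(4vl(\mu-\xib_l)-2lv^2\bigr),\qquad M_0=1,
\]
is a nonnegative supermartingale. Ville's inequality~\cite{ville} states that a nonnegative supermartingale started at $1$ ever reaches a level $a>0$ with probability at most $1/a$. If $l\ge s$ and $\mu-\xib_l\ge v$, then $M_l\ge e^{2lv^2}\ge e^{2sv^2}$, which proves the first claim. The second follows by replacing each $\xi_l$ with $1-\xi_l$.

\subsection{The observations of an arm are i.i.d.}

This is Doob's optional skipping~\cite{doob}. To make the sequences infinite, let every arm be observed in every slot after $n$; this does not affect the regret. Let $\tau$ be the slot of the $l$-th observation of arm $i$, and let $A$ be an event determined by $\xi_{i,1},\dots,\xi_{i,l-1}$. The event $A\cap\{\tau=t\}$ is decided before the rewards of slot $t$ are drawn, so it is independent of $X_{i,t}$. For every Borel set $B$, therefore,
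\begin{align*}
\Pb(A,\ \xi_{i,l}\in B)&=\sum_t\Pb(A,\ \tau=t)\,\mathcal{P}_i(B)\\
&=\Pb(A)\,\mathcal{P}_i(B).
\end{align*}
Thus $\xi_{i,l}$ has distribution $\mathcal{P}_i$ and is independent of the earlier observations of arm $i$. The argument is the same for single and combinatorial play.

\end{document}
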